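\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\pp}{\mathbf p}
\newcommand{\NN}{\mathcal N}
\DeclareMathOperator{\supp}{supp}
\renewcommand\div{\operatorname{div}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Spurious local minima in the reconstruction of activation instants for the viscous Eikonal equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kunisch and Trautmann recover cardiac activation instants from boundary data of a viscous Eikonal equation by a Levenberg Marquardt method, and they prove that its Gauss-Newton matrix is always positive definite. We show that no global convergence theorem can follow without assumptions on the activation sites. In every smooth three-dimensional domain, for every smooth conduction tensor, every viscosity and every $n\ge2$, there are $n$ connected sites for which the observation map approximates a prescribed $C^1$ map on a bounded set, up to time shifts and a small factor. Hence two sites can produce arbitrarily many local minima for exact data, and the unconstrained method can stall at every initial guess in a given bounded set, whatever its parameters. In the plane we obtain $2^m$ local minima with $4m+1$ circular sites. For the quadratic Eikonal model with exact data, in contrast, the true instants are always the only stationary point. The sites in our examples have very small features.
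\end{abstract}

\section{Introduction}

We study the recovery of the instants at which the cardiac excitation wave starts, given its arrival times on the epicardium. In the model of Kunisch and Trautmann \cite{KT} the activation time $T$ solves
\begin{equation}\label{state}
\left\{
\begin{aligned}
-\eps\div(M\nabla T)+\sqrt{\beta+|\nabla T|_M^2}&=1&&\text{in }\Omega,\\
T&=u_i&&\text{on }\Gamma_i,\quad i=1,\ldots,n,\\
\eps M\nabla T\cdot\nu&=0&&\text{on }\Gamma_N.
\end{aligned}\right.
\end{equation}
Here $\Gamma_N$ is the epicardium, $\Gamma_i$ bounds the $i$-th activation site, and $u_i\in\R$ is its activation instant. With $S(u)=T|_{\Gamma_N}$, the instants are sought by solving
\begin{equation}\label{ls}
\min_{u\in U_{ad}}J(u)=\frac12\int_{\Gamma_N}(S(u)-z)^2\,\mathrm ds.
\end{equation}
For large $\eps$ and $\beta>0$ it is proved in \cite{KT} that $S'(u)^*S'(u)$ is positive definite for every $u$. In the experiment there with three known sites, a projected Levenberg Marquardt method needs at most five steps. This suggests that the method might converge globally, at least for exact data $z=S(u^\dagger)$.

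We show that it need not. Fix any smooth cardiac domain, any smooth positive definite $M$, any $\eps>0$ and any $\beta\in[0,1)$. By choosing only the sites, we obtain the following.
\begin{itemize}
\item Modulo time shifts and a small factor, $S$ can approximate any $C^1$ map on a bounded set (Theorem \ref{thm:univ}). This holds for each $n\ge2$. In three dimensions the sites are diffeomorphic to balls. In two dimensions they are finite unions of ellipses.
\item For given $r>0$, one family of such sites defeats the method for all true instants and all initial guesses in a given bounded set. The differences of the instants never move by more than $2r$, for any regularization parameters and any step sizes in $(0,1]$, provided $U_{ad}$ is large enough for the projection to be inactive. The functional $J$ has as many local minimizers as we wish, already for $n=2$ (Theorem \ref{thm:lm}).
\item In the plane, with circular sites as in the experiments of \cite{KT}, $J$ can have $2^m$ local minimizers for $n=4m+1$ (Theorem \ref{thm:discs}).
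\end{itemize}
In all these examples the data are exact, and $S$ and $S'(u)$ are injective. The failure is caused by the square root. For the model with the term $|\nabla T|_M^2$, used in \cite{KNPT}, we prove that $u^\dagger$ is the only stationary point of $J$ in every geometry (Proposition \ref{prop:benign}).

These are worst case results. The sites have very small features, we give no lower bound for the depth of the minima, and we make no claim about anatomical configurations.

Dependence on the initial guess is familiar from computations with related models. It is discussed for activation based imaging in \cite{EDB}, and it is studied numerically in \cite{GGPP} for the inviscid Eikonal equation with unknown site positions and electrocardiogram data. Such evidence needs care. For the radial Calder\'on problem local minima were reported in \cite{Har}, whereas \cite{APPW} proves that there are no spurious ones for two unknowns and two exact measurements. We know of no earlier proof or disproof of spurious local minima for \eqref{ls} with exact data.

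Sections \ref{sec:wp} and \ref{sec:stat} treat the state equation and the cases without spurious stationary points. In Section \ref{sec:relax} we replace the sites by distributed couplings, which we design in Section \ref{sec:univ}. Section \ref{sec:lm} concerns the Levenberg Marquardt method. The example with circular sites in Section \ref{sec:discs} is independent of Sections \ref{sec:stat}--\ref{sec:lm}.

\section{Problem statement}

Let $U\subset\R^d$, $d\in\{2,3\}$, be a bounded domain with smooth boundary $\Gamma_N$ and unit normal $\nu$. Let $M\in C^\infty(\bar U)^{d\times d}$ be symmetric and positive definite, and let $\eps>0$ and $\beta\in[0,1)$. These assumptions hold throughout. The \emph{sites} are nonempty smooth open sets $\omega_1,\dots,\omega_n$ with disjoint closures in $U$, such that $\Omega=U\setminus\bigcup\bar\omega_i$ is connected. We put $\Gamma_i=\partial\omega_i$, $|\pp|_M^2=M\pp\cdot\pp$ and
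\[
Av=-\eps\div(M\nabla v),\qquad a(v,\phi)=\eps\int M\nabla v\cdot\nabla\phi,\qquad F(\pp)=\sqrt{\beta+|\pp|_M^2}.
\]
The dependence of $F$ on $x$ is suppressed. The gradient $F'(\pp)=M\pp/F(\pp)$, with $F'(0)=0$, is bounded by a constant $K$. We call a measurable field $b$ with $|b|\le K$ a \emph{drift}. We often use
\begin{equation}\label{drift}
F(\pp)-F(\tilde\pp)=b\cdot(\pp-\tilde\pp),\qquad b=\int_0^1F'(\tilde\pp+\tau(\pp-\tilde\pp))\,\mathrm d\tau .
\end{equation}

Let $Y=L^2(\Gamma_N)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $P$ be the projection of $Y$ that removes the mean. We split $u\in\R^n$ as $u=\bar u\one+\Pi u$, where $\bar u$ is the mean of the $u_i$ and $\Pi u\in X=\{t\in\R^n:\sum t_i=0\}$. The set $U_{ad}$ is closed and convex, and always $z=S(u^\dagger)$.

An auxiliary role is played by the \emph{relaxed equation}
\begin{equation}\label{relaxed}
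AT+F(\nabla T)+\sum_{i=1}^nc_i(T-u_i)=1\ \text{ in }U,\qquad M\nabla T\cdot\nu=0\ \text{ on }\Gamma_N,
\end{equation}
where $0\le c_i\in C_c^\infty(U)$ and no $c_i$ vanishes identically. We write $c=\sum c_i$ and denote the trace of the solution by $S_{\rm rel}(u)$.

Several ideas are taken from elsewhere. The terms $c_i(T-u_i)$ arise from small holes as in Cioranescu and Murat \cite{CM}, see \cite{DMM} for variable coefficients. Lemma \ref{lem:G} is the usual duality proof of Runge approximation. Lemma \ref{lem:ridge} follows the density proof for ridge functions in \cite{LLPS}. The closest analogue of Theorem \ref{thm:univ} that we know is the universality of networks of resistors, diodes and amplifiers \cite{SM}. In our setting the equation and the medium are fixed, and only the Dirichlet sets are designed.

Besides standard elliptic theory \cite{Tro}, we use two facts on weak solutions of $Av+b\cdot\nabla v+\div(\tilde bv)+cv=0$, where $b$ and $\tilde b$ are drifts.
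\begin{itemize}
\item \emph{Unique continuation} \cite{KoT}. If $c$ is bounded, a solution on a connected open set that vanishes on a nonempty open subset is zero. (For $d=2$, add a dummy variable.) Extension by zero gives the same conclusion for vanishing Cauchy data on $\Gamma_N$.
\item \emph{H\"older estimate} \cite{Sta}. If $p>d/2$, then on compact subsets a H\"older norm of $v$ is at most $C\|v\|_{H^1}$. The exponent and $C$ can be chosen uniformly for all drifts and all $c$ in a bounded subset of $L^p$.
\end{itemize}

\section{Well posedness for arbitrary viscosity}\label{sec:wp}

We treat two cases together. In the first, the domain is $\Omega$ and $c=0$. In the second, the domain is $U$, there is no Dirichlet boundary, and $0\le c\in C_c^\infty(U)$ is nonzero. Let $V$ be the space of $H^1$ functions that vanish on the Dirichlet boundary.

\begin{lemma}\label{lem:lin}
Let $1<p<\infty$. For every drift $b$, the operator $A+b\cdot\nabla+c$ with homogeneous boundary conditions is an isomorphism from $W^{2,p}$ to $L^p$, and its inverse is bounded independently of $b$. It satisfies the comparison principle and is also an isomorphism from $V$ to $V^*$.
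\end{lemma}
\begin{proof}
The strong maximum principle and Hopf's lemma give the comparison principle in $W^{2,p}$ for $p>d$. By elliptic regularity, elements of the kernel lie in this space, so they vanish. The Fredholm alternative gives both isomorphisms. If the bound were not uniform, compactness would give drifts $b_k$ converging weakly-$*$ to a drift $b$, and approximate null vectors converging in $W^{1,p}$ to a nonzero null vector for $b$.
\end{proof}

\begin{proposition}\label{prop:state}
Each of \eqref{state} and \eqref{relaxed} has a unique weak solution, which lies in $W^{2,p}$ for all $p<\infty$. For \eqref{state} we have $T\ge\min_i u_i$ and
\[
S(u+s\one)=S(u)+s,\qquad |S(u)-S(\tilde u)|\le\max_i|u_i-\tilde u_i|.
\]
The function $u\mapsto S(u)(x)$ is concave for each $x\in\Gamma_N$. Moreover $S\in C^1(\R^n;Y)$, and $S$ and all $S'(u)$ are injective.
\end{proposition}
\begin{proof}
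1. Existence: As in \cite{KT} we apply Schaefer's theorem in $H^1$, moving $F(\nabla T)$ to the right hand side. By \eqref{drift} we have $\lambda F(\nabla T)=\lambda\sqrt\beta+\lambda b\cdot\nabla T$ for $\lambda\in[0,1]$, so Lemma \ref{lem:lin} supplies the a priori bound and the regularity.

2. Comparison: By \eqref{drift}, the difference of two solutions solves a linear equation of the type in Lemma \ref{lem:lin}. This gives uniqueness and the displayed formulas. The constant $\min u_i$ is a subsolution. Since $F$ is convex, so is a convex combination of solutions, which gives concavity.

3. Differentiability: Almost everywhere on $\{\nabla T=0\}$ we have $AT=0$. As $\beta<1$, this set is null. Hence, as $\tilde u\to u$, the drift in the equation for $T(\tilde u)-T(u)$ and the drift $F'(\nabla T(\tilde u))$ both tend to $F'(\nabla T(u))$ in every $L^p$, $p<\infty$. By Lemma \ref{lem:lin}, $S$ is $C^1$, and $S'(u)w$ is the trace of the solution of $Av+F'(\nabla T)\cdot\nabla v=0$ with $v=w_i$ on $\Gamma_i$ and zero conormal derivative on $\Gamma_N$. Both injectivity statements follow from unique continuation.
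\end{proof}

\section{Stationary points of $J$}\label{sec:stat}

We call $u\in U_{ad}$ stationary if $J'(u)(\tilde u-u)\ge0$ for all $\tilde u\in U_{ad}$.

\begin{proposition}\label{prop:benign}
Let $U_{ad}$ be a product of closed intervals, possibly unbounded, and let $u^\dagger\in U_{ad}$. Then $u^\dagger$ is the only stationary point of $J$ in each of the following cases.
\begin{enumerate}
\item[(i)] The square root in \eqref{state} is replaced by $|\nabla T|_M^2$, and $T$ is the classical solution.
\item[(ii)] The equation is \eqref{state} and $\eps\ge\eps_0$, where $\eps_0$ depends only on $U$, $M$ and the sites.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The Hopf-Cole transform $W=e^{-T/\eps}$ solves $\eps AW+W=0$. Thus $W=\sum e^{-u_i/\eps}W_i$, where $W_i$ solves this linear equation with $W_i=\delta_{ij}$ on $\Gamma_j$ and the Neumann condition on $\Gamma_N$. The traces of the $W_i$ are positive, and linearly independent by unique continuation. So $S$ is injective.

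Let $u\ne u^\dagger$ and $g=S(u)-S(u^\dagger)$, and put $w_i=1-e^{(u_i-u_i^\dagger)/\eps}$. Since $w_i$ has the sign of $u_i^\dagger-u_i$, the direction $w$ is feasible. We compute
\[
S'(u)w=\frac{W(u)-W(u^\dagger)}{W(u)}=1-e^{g/\eps},\qquad J'(u)w=\int_{\Gamma_N}g\,(1-e^{g/\eps})\,\mathrm ds<0.
\]

(ii) Let $L_bw$ be the trace of the solution of $-\div(M\nabla v)+\eps^{-1}b\cdot\nabla v=0$ with Dirichlet values $w_i$ and the Neumann condition. Then $L_0$ is injective, and $L_b=L_0+O(1/\eps)$ uniformly in the drift. For $w=u-u^\dagger\neq0$ there are drifts $b,\tilde b$ with $J'(u)w=\langle L_bw,L_{\tilde b}w\rangle$. This is positive for large $\eps$.
\end{proof}

The results below show that $\eps_0$ cannot be chosen independently of the sites.

\section{Realization of the relaxed equation}\label{sec:relax}

Fix an open ball $D$ with $\bar D\subset U$. It may be arbitrarily small.

\begin{proposition}\label{prop:real}
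Let the coefficients $c_i$ in \eqref{relaxed} be supported in $D$. There are families of $n$ sites in $D$ whose observation maps $S_h\colon\R^n\to Y$ converge locally uniformly to $S_{\rm rel}$ as $h\to0$. For $d=3$ each site is diffeomorphic to a ball. For $d=2$ each site is a finite union of ellipses.
\end{proposition}
\begin{proof}
1. Holes: Divide $\R^d$ into cubes $Q$ of side $h$. In each cube mark $n$ distinct interior points $x_{Q,i}$ in fixed relative positions, and put $M_{Q,i}=M(x_{Q,i})$. We only consider pairs with $c_i(x_{Q,i})>0$. For a small fixed $\theta$ the ellipsoids
\[
E_{Q,i}=\{|M_{Q,i}^{-1/2}(x-x_{Q,i})|<\theta h\}
\]
are disjoint and lie in their cubes. Inside $E_{Q,i}$ choose a concentric similar ellipsoid, a \emph{hole of index $i$}. Let $\zeta_{Q,i}$ equal $1$ on the hole, vanish outside $E_{Q,i}$, and solve $\div(M_{Q,i}\nabla\zeta_{Q,i})=0$ in between. The size of the hole is fixed by
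\[
\eps\int M_{Q,i}\nabla\zeta_{Q,i}\cdot\nabla\zeta_{Q,i}=c_i(x_{Q,i})h^d .
\]
This number is also the flux of $\zeta_{Q,i}$, so $|\nabla\zeta_{Q,i}|\le Ch^d|x-x_{Q,i}|^{1-d}$. Therefore $\zeta_i=\sum_Q\zeta_{Q,i}$ is bounded in $H^1(U)$ and $\|\nabla\zeta_i\|_{L^1}\le Ch$. Since $0\le\zeta_i\le1$, it follows that $\zeta_i\to0$ in $L^2$ and $\nabla\zeta_i\to0$ in $L^{6/5}$.

Let $v\in H^1(U)$ vanish on the holes of index $i$. Integration by parts shows that $\eps\int M_{Q,i}\nabla\zeta_{Q,i}\cdot\nabla v$ equals $-c_i(x_{Q,i})h^d$ times a mean value of $v$ over $\partial E_{Q,i}$. By the trace and Poincar\'e inequalities, this mean differs from the mean over $Q$ by at most $Ch^{1-d/2}\|\nabla v\|_{L^2(Q)}$. Summation gives
\begin{equation}\label{key0}
\Big|a(\zeta_i,v)+\int_Uc_iv\Big|\le Ch\|v\|_{H^1}.
\end{equation}

2. Sites: For $d=2$, let $\omega_i$ be the union of the holes of index $i$, and put $z_i=\zeta_i$. For $d=3$, join the holes of each index in a chain by smooth arcs in $D$. We take all arcs disjoint and let them meet the holes only at their ends, transversally.

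An arc in $\R^3$ has zero capacity. Hence there are cutoffs $0\le\chi_i\le1$ of arbitrarily small $H^1$ norm that equal $1$ near the arcs of index $i$. Their supports can be taken disjoint from each other and from the holes of other indices. Thicken the arcs within $\{\chi_i=1\}$, and smooth the junctions, to obtain $\omega_i$. Put $z_i=\chi_i+(1-\sum_k\chi_k)\zeta_i$, with the cutoffs chosen so that $\|z_i-\zeta_i\|_{H^1}\le h$.

In both dimensions $z_i=\delta_{ik}$ on $\omega_k$. Let $V_h$ consist of the functions in $H^1(U)$ that vanish on all sites. Fix $u$. For $\phi\in C^1(\bar U)$ put $I_h\phi=\phi+\sum z_i(u_i-\phi)$. This function equals $u_i$ on $\omega_i$, is bounded in $H^1$, and tends to $\phi$ in $W^{1,1}$. We apply \eqref{key0} to $(u_i-\phi)v$ and use $H^1\subset L^6$ for the terms containing $\nabla\phi$. This yields
\begin{equation}\label{key}
a(I_h\phi,v)=a(\phi,v)+\sum_i\int_Uc_i(\phi-u_i)v+o(1)\|v\|_{H^1},\qquad v\in V_h.
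\end{equation}

3. Bounds: By \eqref{key0} and the Poincar\'e-Wirtinger inequality, $\|v\|_{H^1}\le C\|\nabla v\|_{L^2}$ on $V_h$ for small $h$. Let $T_h$ be the state, extended by $u_i$ into $\omega_i$. Testing with $(T_h-\max u_i)^+$ and using $F\ge0$ bounds this function in $H^1$. Together with $T_h\ge\min u_i$, this bounds $T_h$ in $L^2$. Testing with $T_h-I_h0$ then bounds it in $H^1$. Along a subsequence, $T_h\rightharpoonup T$ in $H^1$ and $F(\nabla T_h)\rightharpoonup F_*$ in $L^2$.

4. The limit: Let $\|\phi-T\|_{H^1}\le1$ and $v_h=T_h-I_h\phi\in V_h$. Then $v_h\rightharpoonup v=T-\phi$. The state equation and \eqref{key} give
\begin{equation}\label{corr}
\lim a(v_h,v_h)=\int_U(1-F_*)v-a(\phi,v)-\sum_i\int_Uc_i(\phi-u_i)v\le C\|T-\phi\|_{H^1}.
\end{equation}
Letting $\phi\to T$, we conclude that $\nabla T_h\to\nabla T$ in $L^1$. Thus $F_*=F(\nabla T)$.

Now test the state equation with $\psi(1-\sum z_i)$, where $\psi\in C^1(\bar U)$, and split $T_h=I_h\phi+v_h$. By \eqref{key} and \eqref{corr},
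\[
\Big|a(\phi,\psi)+\int_U\Big(F(\nabla T)-1+\sum_ic_i(\phi-u_i)\Big)\psi\Big|\le C_\psi\|T-\phi\|_{H^1}^{1/2}.
\]
So $T$ solves \eqref{relaxed}. Uniqueness and compactness of the trace give $S_h(u)\to S_{\rm rel}(u)$. The convergence is locally uniform because the $S_h$ have a common Lipschitz constant.
\end{proof}

\section{Universality of the observation map}\label{sec:univ}

Let $n\ge2$. We shall place small cells in a fixed background coupling. Each cell adds to the data a function of one linear combination of the instants, multiplied by a Green's function.

Fix a radial bump function $0\le c_0\in C_c^\infty(D)$ such that $O=\{c_0>0\}$ is a ball and $\nabla c_0\neq0$ in $O$ except at the center. Let $T_0$ solve $AT_0+F(\nabla T_0)+c_0T_0=1$ in $U$ with the Neumann condition. Since $\beta<1$, we have $T_0>0$. Almost everywhere on $\{\nabla T_0=0\}$ we have $c_0T_0=1$, and hence $c_0>0$ and $\nabla c_0=0$. So this set is null. Put $b_0=F'(\nabla T_0)$. For $g\in Y$ let $\phi_g\in H^1(U)$ be the adjoint state defined by
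\begin{equation}\label{adj}
a(v,\phi_g)+\int(b_0\cdot\nabla v+c_0v)\phi_g=\langle v,g\rangle\qquad\text{for all }v\in V.
\end{equation}
By the H\"older estimate, $\langle G(y),g\rangle=\phi_g(y)$ defines a continuous map $G\colon U\to Y$.

\begin{lemma}\label{lem:G}
We have $\int c_0(y)G(y)\,\mathrm dy=1$. The functions $\int f(y)G(y)\,\mathrm dy$ with $f\in C_c(O)$ are dense in $Y$.
\end{lemma}
\begin{proof}
For the first claim take $v=1$ in \eqref{adj}. If $g$ is orthogonal to all the stated functions, then $\phi_g=0$ in $O$. Unique continuation gives $\phi_g=0$, and so $g=0$.
\end{proof}

Let $B\subset X$ be a closed ball centered at $0$.

\begin{definition}
A pair $(\psi,\vartheta)$ with $\psi\in C_c^\infty(\{\xi\in\R^d:0<|\xi|<1/2\})$ and $\vartheta\in X$ is \emph{admissible} if
\[
2n|\vartheta|\,\|\Delta\psi\|_\infty\max T_0\le1
\quad\text{and}\quad
|\vartheta\cdot t|\,|\nabla\psi(\xi)|<|\xi|\ \text{ for }t\in B,\ \xi\in\supp\psi.
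\]
Its \emph{response} is the smooth function
\[
R_{\psi,\vartheta}(t)=\int_{\R^d}\big(|\xi+(\vartheta\cdot t)\nabla\psi(\xi)|-|\xi|\big)\,\mathrm d\xi,\qquad t\in B.
\]
\end{definition}

\begin{lemma}\label{lem:ridge}
The responses span a dense subspace of $\{f\in C^1(B):f(0)=0\}$.
\end{lemma}
\begin{proof}
Let $q_k(\xi,\pp)=\partial_s^k|\xi+s\pp|\,\big|_{s=0}$. For any $\psi$ and $\vartheta$, the pair $(\psi,\tau\vartheta)$ is admissible if $|\tau|$ is small. Differentiating $k$ times at $\tau=0$, we find that the closed span contains
\[
(\vartheta\cdot t)^k\int q_k(\xi,\nabla\psi)\,\mathrm d\xi .
\]
The powers $(\vartheta\cdot t)^k$ with $k\geq1$ span the polynomials that vanish at $0$. It thus suffices to find, for each $k\ge1$, some $\psi$ for which the integral is nonzero.

For $k=1$ the integral is $-(d-1)\int\psi/|\xi|$. Let $k\ge2$. Since $\sqrt{1+s^2}$ is not a polynomial, $q_k(\xi_0,\pp)\ne0$ for some $\pp$ and $\xi_0\neq0$. By homogeneity we may assume $|\xi_0|<1/2$. Let $\chi\ge0$ be a bump function supported close to $\xi_0$, and put
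\[
\psi=N^{-1}\chi(\xi)\big(\sin(N\pp\cdot\xi)+\tfrac12\sin(2N\pp\cdot\xi)\big).
\]
As $N\to\infty$, the integral tends to $\int\chi^kq_k(\xi,\pp)\,\mathrm d\xi\ne0$ times the mean of $(\cos s+\cos2s)^k$. This mean is positive, because $0$ is a sum of $k$ numbers from $\{\pm1,\pm2\}$.
\end{proof}

\begin{proposition}\label{prop:cells}
Take finitely many distinct points $y_j\in O$, weights $m_j>0$ and admissible pairs $(\psi_j,\vartheta_j)$. For small $\rho>0$ there are coefficients $c_i$ in \eqref{relaxed}, supported in $D$, such that
\[
\frac{S_{\rm rel}(t)-S_{\rm rel}(0)}{\rho^d|\log\rho|}\to-\sum_jm_jR_{\psi_j,\vartheta_j}(t)\,G(y_j)\quad\text{in }Y
\]
as $\rho\to0$, uniformly for $t\in B$.
\end{proposition}
\begin{proof}
1. The coefficients: Put $\Lambda=|\log\rho|$ and $M_j=M(y_j)$. Define $\rho_j$ and the stretched variables $\xi_j$ by
\[
\rho_j^d\sqrt{\det M_j}=m_j\rho^d,\qquad x=y_j+\rho_jM_j^{1/2}\xi_j.
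\]
Let $\kappa\ge0$ be smooth and radial, supported in the unit ball, and equal to $d$ for $|\xi|\le1/2$. Its Newtonian potential $Z$ satisfies $\Delta Z=\kappa$, and $\nabla Z(\xi)=\xi$ for $|\xi|\le1/2$. For $t\in\R^n$ set
\[
c=c_0+\sum_j\frac{\eps\Lambda\,\kappa(\xi_j)}{\rho_jT_0(y_j)},\qquad
\Psi_t=\sum_j\Lambda\rho_j(\vartheta_j\cdot t)\psi_j(\xi_j),\qquad
c_i=\frac cn+(A+c)\Psi_{e_i},
\]
where $e_i$ is the $i$-th unit vector. On the support of $\psi_j(\xi_j)$ we have
\[
|(A+c)\Psi_{e_i}|\le\eps\Lambda\rho_j^{-1}\big(|\vartheta_j|\,\|\Delta\psi_j\|_\infty+o(1)\big).
\]
Admissibility therefore gives $c_i\ge c/(2n)$ for small $\rho$. Since $\vartheta_j\in X$, we have $\sum c_i=c$. For $u=t\in X$, equation \eqref{relaxed} becomes
\begin{equation}\label{design}
(A+c)T^t+F(\nabla T^t)=1+(A+c)\Psi_t .
\end{equation}
We write $\hat T$ for its solution at $t=0$.

2. The state at $t=0$: Let $p=7/4$, so that $d/2<p<d$. Then $\|c-c_0\|_{L^p}\le C\Lambda\rho^{d/p-1}\to0$. As $W^{2,p}\subset C(\bar U)$, the inverses of $A+b\cdot\nabla+c$ are bounded uniformly in $b$ and in small $\rho$. The difference $w=\hat T-T_0$ solves $(A+b\cdot\nabla+c)w=-(c-c_0)T_0$ for some drift $b$. Hence $\|w\|_{W^{2,p}}\le C\Lambda\rho^{d/p-1}$, and $\hat T\to T_0$ uniformly.

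Consider $w_j=w/(\Lambda\rho_j)$ as a function of $\xi_j$. By scaling and Sobolev's inequality, $D^2w_j$ is bounded in $L^p$ and $\nabla w_j$ is bounded in $L^{p^*}$ on the stretched domain, where $p^*=dp/(d-p)$. Along subsequences $\nabla w_j$ converges in $L^p_{\rm loc}$ to a gradient field in $L^{p^*}(\R^d)$. On bounded sets, with $\tilde M=M_j^{-1/2}MM_j^{-1/2}\to I$, we have
\[
\div(\tilde M\nabla w_j)=\kappa\,\hat T/T_0(y_j)+O(\rho)(1+|\nabla w_j|).
\]
So the limit differs from $\nabla Z$ by a harmonic field in $L^{p^*}(\R^d)$, which must vanish. Since $\Lambda\to\infty$, we obtain
\begin{equation}\label{blow}
\Lambda^{-1}M_j^{1/2}\nabla\hat T\to\xi_j\qquad\text{in }L^p(\{|\xi_j|<1/2\};\mathrm d\xi_j).
\end{equation}

3. Dependence on $t$: All limits in this step are uniform for $t\in B$. By \eqref{design}, the function $v=T^t-\hat T-\Psi_t$ solves
\[
(A+b\cdot\nabla+c)v=-\NN_t,\qquad \NN_t=F(\nabla\hat T+\nabla\Psi_t)-F(\nabla\hat T),
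\]
where $b$ is the drift \eqref{drift} for $\nabla T^t$ and $\nabla\hat T+\nabla\Psi_t$. The source $\NN_t$ is bounded by $C\Lambda$ and supported in the cells $\{|\xi_j|<1/2\}$. By \eqref{blow}, its integral over the $j$-th cell is $\Lambda\rho^d(m_jR_{\psi_j,\vartheta_j}(t)+o(1))$.

Since $\NN_t\to0$ in $L^p$, we have $v\to0$ in $W^{2,p}$. Both gradients that define $b$ therefore tend to $\nabla T_0$ in measure. As $\nabla T_0\ne0$ almost everywhere, $b\to b_0$ in $L^3$. Also $c\to c_0$ in $L^{3/2}$. So the bilinear form in \eqref{adj} with coefficients $(b,c)$ converges in norm to the one with $(b_0,c_0)$.

The corresponding adjoint states $\phi_g^\rho$ thus tend to $\phi_g$ in $H^1$, uniformly for $\|g\|\le1$. By the H\"older estimate they converge uniformly on $D$. Finally $\Psi_t=0$ on $\Gamma_N$, so
\[
\langle S_{\rm rel}(t)-S_{\rm rel}(0),g\rangle=\langle v,g\rangle=-\int_U\NN_t\,\phi_g^\rho .
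\]
Dividing by $\Lambda\rho^d$ gives the claim.
\end{proof}

For any family of sites and $t\in X$, let $\sigma(t)\in\R$ be the mean of $S(t)$ and let $\Theta(t)=PS(t)$. By Proposition \ref{prop:state},
\begin{equation}\label{split}
S(u)=\bar u+\sigma(\Pi u)+\Theta(\Pi u).
\end{equation}

\begin{theorem}\label{thm:univ}
Let $n\ge2$, let $B\subset X$ be a closed ball centered at $0$, let $\Phi\in C^1(X;PY)$ and let $\eta>0$. There are $n$ sites in $D$ and a number $\delta\in(0,\eta]$ such that
\[
\|\delta^{-1}\Theta'(t)-\Phi'(t)\|\le\eta\quad\text{and}\quad|\sigma'(t)|\le\eta\qquad\text{for all }t\in B.
\]
For $d=3$ each site is diffeomorphic to a ball. For $d=2$ each site is a finite union of ellipses.
\end{theorem}
\begin{proof}
1. Choice of the cells: We use the preceding results with $2B$ in place of $B$. By Lemmas \ref{lem:G} and \ref{lem:ridge}, $\Phi-\Phi(0)$ can be approximated in $C^1(2B;Y)$ by a finite sum $\sum_lR_l(t)g_l$. Here the $R_l$ are responses and $g_l=\int f_lG$ with $f_l\in C_c(O)$. Choose $C_0$ with $C_0c_0\ge f_l$ for all $l$. Then
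\[
g_l-C_0=-\int(C_0c_0-f_l)(y)\,G(y)\,\mathrm dy ,
\]
and $P$ annihilates the constant $C_0$. Replace these integrals by Riemann sums, with all nodes distinct. We obtain a map
\[
\Xi(t)=-\sum_jm_jR_{\psi_j,\vartheta_j}(t)G(y_j),\qquad m_j>0,
\]
with $\|P\Xi'-\Phi'\|\le\eta/2$ on $2B$. By Propositions \ref{prop:cells} and \ref{prop:real}, there are families of sites and numbers $\delta_k\to0$ such that $\Xi_k=(S_k-S_k(0))/\delta_k$ tends to $\Xi$ uniformly on $2B$.

2. Derivatives: Let $t\in B$, let $e\in X$ be a unit vector and let $\tau>0$ be small. Concavity gives, pointwise on $\Gamma_N$,
\[
\frac{\Xi_k(t+\tau e)-\Xi_k(t)}\tau\le\Xi_k'(t)e\le\frac{\Xi_k(t)-\Xi_k(t-\tau e)}\tau .
\]
If $\varpi$ is a modulus of continuity of $\Xi'$, it follows that
\[
\|\Xi_k'(t)e-\Xi'(t)e\|\le4\tau^{-1}\sup_{2B}\|\Xi_k-\Xi\|+2\varpi(\tau).
\]
So $\Xi_k'\to\Xi'$ uniformly on $B$. In particular $\sigma_k'=O(\delta_k)$, and any large $k$ will do.
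\end{proof}

By \eqref{split}, minimizing $J$ over the common time shift leaves the reduced functional
\[
j(t)=\min_{s\in\R}J(t+s\one)=\tfrac12\|\Theta(t)-\Theta(t^\dagger)\|^2,\qquad t^\dagger=\Pi u^\dagger.
\]
Let $t^\dagger\in B$, and let $f\ge0$ be any continuous function on $B$ with $f(t^\dagger)=0$. Take for $\Phi$ a smooth approximation of $\sqrt{2f}$ times a unit vector of $PY$. Then $\delta^{-2}j$ is uniformly as close to $f$ as we wish. Thus, up to scale, every landscape occurs approximately.

\section{Stagnation of the projected Levenberg Marquardt method}\label{sec:lm}

Let $P_{ad}$ be the projection onto $U_{ad}$. The method of \cite{KT} is
\begin{equation}\label{lm}
u^{k+1}=P_{ad}(u^k+\lambda_kw^k),\qquad
w^k=\operatorname*{arg\,min}_{w\in\R^n}\|S(u^k)-z+S'(u^k)w\|^2+\alpha_k|w|^2 .
\end{equation}
We allow arbitrary $\lambda_k\in(0,1]$ and $\alpha_k\ge0$, so adaptive parameter rules are included.

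\begin{theorem}\label{thm:lm}
Let $n\ge2$ and $R,r>0$. There are $n$ sites, of the type in Theorem \ref{thm:univ}, such that the following holds for all $u^\dagger,u^0\in\R^n$ with $|u^\dagger|,|u^0|\le R$ and for $z=S(u^\dagger)$.
\begin{enumerate}
\item[(i)] The functional $J$ on $\R^n$ has a local minimizer $u^*$ with $|\Pi(u^*-u^0)|\le r$ and $|\bar u^*-\bar u^\dagger|\le r$.
\item[(ii)] Let $I$ be the interval with endpoints $\bar u^0$ and $\bar u^\dagger$. If $U_{ad}$ contains
\[
\mathcal T=\{u:\ |\Pi(u-u^0)|\le r,\ \operatorname{dist}(\bar u,I)\le r\},
\]
then all iterates \eqref{lm} remain in $\mathcal T$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. The sites: Multiplying the inner product of $Y$ by a constant only rescales $J$ and the $\alpha_k$, so we assume $\|1\|^2=n$. Use orthonormal coordinates $s=\sqrt n\,\bar u$ and $t=(t_1,\dots,t_{n-1})$ for $\Pi u$. Let $N=9\sqrt n/r$, choose an orthonormal family $g_l,\tilde g_l$ in $PY$, and put
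\[
\Phi(t)=\frac1N\sum_{l=1}^{n-1}\big(\cos(Nt_l)\,g_l+\sin(Nt_l)\,\tilde g_l\big).
\]
Apply Theorem \ref{thm:univ} on the ball $B$ of radius $R+r$, with a small $\eta\le1$. All constants below depend only on $n$, $R$ and $r$. Put
\[
\theta=N(t-t^\dagger),\qquad\mu=s-s^\dagger+\sqrt n\,(\sigma(t)-\sigma(t^\dagger))=s-s^\dagger+O(\eta).
\]
Then $J=\mu^2/2+j(t)$. For $t\in B$, with the sine taken componentwise,
\begin{equation}\label{model}
\begin{gathered}
\Theta'^*\Theta'=\delta^2(\mathrm{Id}+O(\eta)),\qquad
\nabla j=\delta^2\big(N^{-1}\sin\theta+O(\eta)\big),\\
j=\delta^2\Big(N^{-2}\sum_l(1-\cos\theta_l)+O(\eta)\Big).
\end{gathered}
\end{equation}

2. Local minimizers: Let $\theta^*\in2\pi\mathbb Z^{n-1}$ be nearest to $\theta^0$. The cube $\max_l|\theta_l-\theta_l^*|\le\pi/2$ corresponds to points within distance $r$ of $t^0$. By \eqref{model}, $j$ is larger on its boundary than at its center. So $j$ has an interior minimizer there. Choosing $s$ such that $\mu=0$ proves (i).

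3. One step: Suppose that $|\theta_l-\theta^0_l|\le7$ for all $l$ and $|s-s^\dagger|\le2R+1$. Drop the index $k$, write $w=(w_s,w_t)$, and put $e=\sqrt n\,\nabla\sigma(t)=O(\eta)$. The step minimizes
\[
(\mu+w_s+e\cdot w_t)^2+\|\Theta(t)-\Theta(t^\dagger)+\Theta'w_t\|^2+\alpha(w_s^2+|w_t|^2).
\]
Hence $w_s=-(\mu+e\cdot w_t)/(1+\alpha)$ and
\[
\Big(\Theta'^*\Theta'+\alpha\,\mathrm{Id}+\frac\alpha{1+\alpha}ee^\top\Big)w_t=-\nabla j-\frac\alpha{1+\alpha}\mu e .
\]
The matrix equals $(\delta^2+\alpha)(\mathrm{Id}+O(\eta))$. Put
\[
\kappa=\frac\lambda{1+\alpha},\qquad\gamma=\frac{\lambda\delta^2}{\delta^2+\alpha},\qquad\text{so that }0<\gamma\le\kappa\le1.
\]
We mark the values at $u+\lambda w$ by a plus sign. Then
\begin{align}
\theta^+&=\theta-\gamma(\sin\theta+O(\eta))+O(\eta\kappa|\mu|),\label{step1}\\
s^+&=(1-\kappa)s+\kappa(s^\dagger+O(\eta)).\label{step2}
\end{align}
For small $\eta$ we get $|\theta_l^+-\theta_l|\le2$, so $t^+\in B$. Therefore $\mu^+=(1-\kappa)\mu+O(\eta|\theta^+-\theta|)$, and
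\begin{equation}\label{step3}
|\mu^+|\le(1-\kappa/2)|\mu|+C\eta\gamma .
\end{equation}

4. Barriers: Fix $l$ and a sign, and put $\zeta=\pm\theta_l+\sqrt\eta\,|\mu|$. For small $\eta$, the decrease $\sqrt\eta\,\kappa|\mu|/2$ from \eqref{step3} absorbs the last term in \eqref{step1}. Thus
\[
\zeta^+\le\zeta-\gamma\sin(\pm\theta_l)+C\eta\gamma\le\zeta-\gamma\sin\zeta+\gamma/2 .
\]
The right hand side is nondecreasing in $\zeta$. So if $\zeta\le\zeta^*$ with $\zeta^*\in\pi/2+2\pi\mathbb Z$, then $\zeta^+\le\zeta^*$. Take the smallest such $\zeta^*$ that is not below the initial value of $\zeta$. These bounds, for both signs, imply
\[
|\theta_l-\theta_l^0|\le2\pi+\sqrt\eta\,|\mu^0|\le7.
\]
By \eqref{step2}, an $O(\eta)$ neighbourhood of the interval between $s^0$ and $s^\dagger$ is preserved as well. Hence $u+\lambda w\in\mathcal T$, the projection is inactive, and the hypotheses of Step 3 hold again. Induction proves (ii).
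\end{proof}

Since $S$ is injective, every local minimizer other than $u^\dagger$ has $J>0$. By (i) the number of local minimizers is at least of order $(R/r)^{n-1}$, so it cannot be bounded in terms of $n$, $U$, $M$, $\eps$ and $\beta$. By (ii) the method only adjusts the common time shift. Whatever the stopping rule, it returns the differences $u_i-u_j$ of the initial guess up to an error $2r$.

\section{An example with circular activation sites}\label{sec:discs}

We now use clusters of four collinear discs. A pattern of instants in such a cluster and its mirror image turn out to give almost the same data.

\subsection{The cluster problem}

Let $(a_1,a_2,a_3,a_4)=(-3,-1,1,3)$. The moments $\mu_k(q)=\sum_ia_i^kq_i$, $k=0,\dots,3$, are linear coordinates for $q\in\R^4$. For $\gamma>0$, with $f=\sqrt{\beta+\gamma^2}$, put
\[
H_q(\xi)=-\frac1{2\pi}\sum_iq_i\log|\xi-a_ie_1|,\qquad
\NN_\gamma(\pp)=\sqrt{\beta+|\gamma e_2+\pp|^2}-f-\frac{\gamma\pp_2}f .
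\]
If $\mu_0(q)=\mu_1(q)=0$, define
\[
\mathcal I_\gamma(\mu_2,\mu_3)=\int_{\R^2}\xi_2\,\NN_\gamma(\nabla H_q)\,\mathrm d\xi .
\]
We have $0\le\NN_\gamma(\pp)\le C\min(|\pp|,|\pp|^2)$, and $\nabla H_q=O(|\xi|^{-2})$ at infinity. So $\mathcal I_\gamma$ is finite and continuous.

\begin{lemma}\label{lem:fold}
The function $\mathcal I_\gamma$ is even in $\mu_3$. There are $s\in\R$, $\kappa>0$ and $0<\tau^-<\tau<\tau^+$ such that $\mathcal I_\gamma(s',\tau^\pm)\ne\mathcal I_\gamma(s,\tau)$ whenever $|s'-s|\le\kappa$.
\end{lemma}
\begin{proof}
Reversing the order of the $q_i$ keeps $\mu_2$, changes the sign of $\mu_3$, and reflects $H_q$ in $\xi_1$. Since $\NN_\gamma$ is even in $\pp_1$, the first claim follows.

As $H_q$ is even in $\xi_2$, only the part of $\NN_\gamma$ that is odd in $\pp_2$ contributes to the integral. This part is $O(|\pp|)$, and for bounded $\pp$ it equals
\[
-\frac{\gamma}{2f^3}\,\pp_2\Big(\pp_1^2+\frac\beta{f^2}\pp_2^2\Big)+O(|\pp|^4).
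\]
Replace $q$ by $\lambda q$, let $\lambda\to0$, and put $r_i=|\xi-a_ie_1|$. The discs $r_i<\lambda$ and the set where all $r_i>1/2$ contribute $O(\lambda^3)$. For $\lambda<r_i<1/2$ we have $\nabla H_q=-q_i(\xi-a_ie_1)/(2\pi r_i^2)+O(1)$. Keeping only the leading term in the cubic changes the integrand by $O(\lambda^3r_i^{-1}+\lambda^4r_i^{-3})$. Integration in polar coordinates gives
\[
\mathcal I_\gamma(\lambda\mu_2,\lambda\mu_3)=C_\gamma\lambda^3\log(1/\lambda)\sum_iq_i^3+O(\lambda^3),\qquad C_\gamma>0.
\]
The vectors $(1,-1,-1,1)$ and $(0,2,-4,2)$ have moments $(0,0,16,0)$ and $(0,0,16,48)$. Their sums of cubes are $0$ and $-48$. So for $s=16\lambda$ with $\lambda$ small, $\mathcal I_\gamma(s,\cdot)$ is not constant on $(0,\infty)$. Choose $\tau^\pm$ with different values, and $\tau$ between them with a strictly intermediate value. Continuity gives $\kappa$.
\end{proof}

\subsection{Exponentially many local minimizers}

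\begin{theorem}\label{thm:discs}
Let $d=2$ and $m\ge1$. There are $n=4m+1$ sites, all of them discs, and $u^\dagger\in(0,\infty)^n$ such that, for $z=S(u^\dagger)$, the functional $J$ has $2^m$ local minimizers in $(0,\infty)^n$ whose mutual distances are at least $1$.
\end{theorem}
\begin{proof}
1. The background: Fix a disc $\omega_0$ with $\bar\omega_0\subset U$. In this proof $T_0$ is the state on $\Omega_0=U\setminus\bar\omega_0$ for the single site $\omega_0$ with instant $0$. Define $V$, $b_0$, $\phi_g$ and $G$ as in \eqref{adj}, but on $\Omega_0$ and with $c_0=0$.

Schauder theory gives $T_0\in C^2(\bar\Omega_0)$. At a critical point $AT_0=1-\sqrt\beta\ne0$, so some partial derivative of $T_0$ has nonzero gradient there. Hence
\begin{equation}\label{int}
\int_{\Omega_0}|\nabla T_0|^{-\theta}<\infty\qquad\text{for }0<\theta<1 .
\end{equation}
Choose disjoint closed discs $D_1,\dots,D_m\subset\Omega_0$, with centers $y_j$, on which $\nabla T_0\ne0$. Near them $T_0$ and $G$ are smooth. Choose matrices $Q_j$ with
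\[
Q_jQ_j^\top=M(y_j),\qquad Q_j^\top\nabla T_0(y_j)=\gamma_je_2,\quad\gamma_j>0,
\]
and put $k_j=|\det Q_j|$. At $y_j$, let $\partial_1,\partial_2$ be the derivatives along the columns of $Q_j$. A subscript $j$ on $G$ and its derivatives means evaluation at $y_j$.

We claim that the functions
\begin{equation}\label{basis}
1,\quad G_j,\quad\partial_1G_j,\quad\partial_1^2G_j,\quad\partial_2G_j\qquad(j=1,\dots,m)
\end{equation}
are linearly independent in $Y$. A linear relation has the form $\mathcal L(\phi_g)=\langle C,g\rangle$ for all $g$. Here $C$ is a constant, and the distribution $\mathcal L$ combines the values and the stated derivatives at the $y_j$. Solve $(A+b_0\cdot\nabla)v=\mathcal L$ with homogeneous boundary conditions, using local parametrices at the $y_j$ and a correction from Lemma \ref{lem:lin}. Then $\langle v,g\rangle=\mathcal L(\phi_g)$, so $v=C$ on $\Gamma_N$.

Unique continuation gives $v=C$ away from the $y_j$, and the Dirichlet condition gives $C=0$. Since $\mathcal L$ has order at most two, $v$ is a combination of Dirac masses. A nonzero mass at $y_j$ would give $\mathcal L$ a principal part proportional to $\partial_1^2+\partial_2^2$, which it does not have. So $v=0$ and $\mathcal L=0$.

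2. Sites and charges: Let $s_j,\kappa_j,\tau_j,\tau_j^\pm$ be given by Lemma \ref{lem:fold} for $\gamma_j$. Let $L>0$ be a constant depending only on these numbers, to be fixed in Step 5. For small $\ell>0$ add the discs $\omega_{ji}$ with centers and radius
\[
y_{ji}=y_j+\ell a_iQ_je_1,\qquad\rho=e^{-2\pi L/\ell}.
\]
Let $V_\ell\subset V$ consist of the functions that are constant on each $\omega_{ji}$. For small $\ell$, every drift $b$ and every $v\in V_\ell$,
\begin{equation}\label{stab}
\|v\|_{H^1}\le C\sup\Big\{a(v,\phi)+\int_{\Omega_0}(b\cdot\nabla v)\phi:\ \phi\in V_\ell,\ \|\phi\|_{H^1}\le1\Big\}.
\end{equation}
Otherwise there are $\ell\to0$, unit vectors $v_\ell\rightharpoonup v$ and weakly-$*$ convergent drifts for which the supremum tends to zero. Functions that are constant near the $y_j$ are dense in $V$, so each element of $V$ is a strong limit of elements of $V_\ell$. Testing with $v_\ell$ minus such an approximation of $v$ gives $v_\ell\to v$ strongly. Then $v\ne0$ solves a homogeneous equation, contrary to Lemma \ref{lem:lin}.

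Given instants $u=(u_0,(u_{ji}))$, let $T\in V_\ell$ be the state for $u-u_0\one$, extended by constants. Define the \emph{charges} $q_j=(q_{ji})_i\in\R^4$ by
\begin{equation}\label{charge}
a(T,\phi)+\int_{\Omega_0}(F(\nabla T)-1)\phi=\eps\ell\sum_{j,i}k_jq_{ji}\,\phi|_{\omega_{ji}},\qquad\phi\in V_\ell .
\end{equation}
The map $u\mapsto(u_0,q)$ is continuous. By \eqref{stab} it is injective with a Lipschitz inverse, for fixed $\ell$. Its range is closed, and open by invariance of domain. So it is a homeomorphism of $\R^n$.

For $\varsigma\in\{\pm1\}^m$, let $K^\varsigma$ be the set of instants that satisfy $|u_0|\le\ell$ and, for all $j$,
\[
|\mu_0(q_j)|,\,|\mu_1(q_j)|\le\ell|\log\ell|,\qquad|\mu_2(q_j)-s_j|\le\kappa_j,\qquad\tau_j^-\le\varsigma_j\mu_3(q_j)\le\tau_j^+.
\]
These are $2^m$ disjoint compact sets. The estimates below hold uniformly on them as $\ell\to0$. We write $O(\ell^{k-})$ for a term that is $O(\ell^{k'})$ for every $k'<k$.

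3. An approximate state: Let $E_{ji}$ be the equilibrium potential of $\omega_{ji}$ for the operator $-\div(M(y_{ji})\nabla\cdot)$. It is the convolution of the logarithmic fundamental solution with a probability measure on $\partial\omega_{ji}$, and it is constant on $\omega_{ji}$. Put $r_i=|x-y_{ji}|$. By scaling, for $r_i>\rho$ it differs from the fundamental solution with pole $y_{ji}$ by $O(\rho/r_i)$, and its gradient differs by $O(\rho/r_i^2)$.

Let $\chi_j$ be a fixed cutoff that equals $1$ near $y_j$ and is supported in the interior of $D_j$. Put
\[
W=\sum_j\chi_jW_j,\qquad W_j=\ell k_j\sum_iq_{ji}E_{ji}.
\]
Where $\nabla\chi_j\ne0$, the bound on $\mu_0(q_j)$ gives $|W_j|+|\nabla W_j|=O(\ell^{2-})$. In $D_j$, with $r=|x-y_j|$ and a large constant $C_0$, it gives
\begin{equation}\label{Wb}
|\nabla W|\le\frac{C\ell}{\min_ir_i}\quad(r\le C_0\ell),\qquad
|\nabla W|\le\frac{C\ell^2}{r^2}+\frac{C\ell^2|\log\ell|}r\quad(r\ge C_0\ell).
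\end{equation}

Insert $T_0+W$ into \eqref{charge}. The residual has three parts, and each is $O(\ell^{2-})$ in $V_\ell^*$.
\begin{itemize}
\item The terms containing $\nabla\chi_j$ have just been estimated.
\item Freezing $M$ leaves the field $\ell\sum_iq_{ji}(M-M(y_{ji}))\nabla E_{ji}$. It is $O(\ell)$ for $r\le C_0\ell$ and $O(\ell^2/r+\ell^2|\log\ell|)$ otherwise, hence $O(\ell^{2-})$ in $L^2$.
\item The term $F(\nabla T_0+\nabla W)-F(\nabla T_0)$ is $O(\ell^{2/p})$ in $L^p$ for $1<p<2$, by \eqref{Wb}, and $L^p$ embeds in $V^*$.
\end{itemize}
A function with bounded gradient near $\omega_{ji}$ can be made constant there, keeping its value at $y_{ji}$, by a change of size $O(\rho)$ in $H^1$. So $T_0+W$ is within $O(\rho)$ of $V_\ell$. With $w=T-T_0$, estimate \eqref{stab} now gives
\begin{equation}\label{err}
\|w-W\|_{H^1}=O(\ell^{2-}).
\end{equation}
In particular $w$ is bounded in $H^1$. The mean of an $H^1$ function over a disc of radius $\rho$ is at most $C|\log\rho|^{1/2}$ times its norm. Since $W=Lq_{ji}+o(1)$ on $\omega_{ji}$, we obtain
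\begin{equation}\label{inst}
u_{ji}=T_0(y_j)+Lq_{ji}+o(1).
\end{equation}

4. The data: Put $\NN(\pp)=F(\nabla T_0+\pp)-F(\nabla T_0)-b_0\cdot\pp$. Then
\[
0\le\NN(\pp)\le C\min\big(|\pp|,\,|\pp|^2/|\nabla T_0|\big).
\]
Test \eqref{charge} and the equation for $T_0$ with $\phi_g$, made constant on the small discs. This gives, in $Y$,
\begin{equation}\label{trace}
w|_{\Gamma_N}=\eps\ell\sum_{j,i}k_jq_{ji}G(y_{ji})-\int_{\Omega_0}\NN(\nabla w)\,G\,\mathrm dx+O(\rho),
\end{equation}
where the integral is understood weakly.

Outside the support of $W$, the function $w$ solves a homogeneous linear equation with homogeneous boundary conditions. Local $W^{2,p}$ estimates and \eqref{err} give $|\nabla w|=O(\ell^{2-})$ outside $\bigcup D_j$. There we use $\NN(\pp)\le C|\pp|^{7/4}|\nabla T_0|^{-3/4}$, together with \eqref{int} and $\|\phi_g\|_{L^8}\le C\|g\|$. This part of the integral is $O(\ell^{7/2-})$.

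In $D_j$ we have $|\NN(\pp+\tilde\pp)-\NN(\pp)|\le C(\min(1,|\pp|)|\tilde\pp|+|\tilde\pp|^2)$. By \eqref{Wb}, the $L^2$ norms of $\min(1,|\nabla W|)$ and $r\min(1,|\nabla W|)$ are $O(\ell)$ and $O(\ell^{2-})$. With \eqref{err} this yields
\[
\int_{D_j}|\NN(\nabla w)-\NN(\nabla W)|=O(\ell^{3-}),\qquad
\int_{D_j}r\,|\NN(\nabla w)-\NN(\nabla W)|=O(\ell^{4-}).
\]
From \eqref{Wb} we also get, for $R\ge C_0$,
\begin{gather*}
\int_{D_j}\NN(\nabla W)=O(\ell^2),\qquad\int_{D_j}r\,\NN(\nabla W)=O(\ell^3),\qquad\int_{D_j}r^2\NN(\nabla W)=O(\ell^{4-}),\\
\int_{D_j\cap\{r>R\ell\}}r\,\NN(\nabla W)\le C\ell^3/R+O(\ell^{4-}).
\end{gather*}
Write $x=y_j+\ell Q_j\xi$, and let $\hat q_j$ have the moments $(0,0,\mu_2(q_j),\mu_3(q_j))$. Then $Q_j^\top\nabla W-\nabla H_{\hat q_j}\to0$ in $L^1_{\rm loc}(\mathrm d\xi)$. Together with the tail estimate, this shows that
\[
\int_{D_j}\ell\xi_2\,\NN(\nabla W)\,\mathrm dx=k_j\ell^3\,\mathcal I_{\gamma_j}(\mu_2(q_j),\mu_3(q_j))+o(\ell^3).
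\]
Taylor expansion of $G$ at the $y_j$ in \eqref{trace} therefore gives
\begin{equation}\label{exp}
\begin{aligned}
S(u)-T_0|_{\Gamma_N}=u_0+\sum_jk_j\Big[&\big(\eps\ell\mu_0+O(\ell^2)\big)G_j+\big(\eps\ell^2\mu_1+O(\ell^3)\big)\partial_1G_j\\
&+\tfrac12\eps\ell^3\mu_2\,\partial_1^2G_j-\ell^3\mathcal I_{\gamma_j}(\mu_2,\mu_3)\,\partial_2G_j\Big]+o(\ell^3).
\end{aligned}
\end{equation}
Here the moments are those of $q_j$, and the two $O$-terms are scalars.

5. The minimizers: Project $S(u)-T_0|_{\Gamma_N}$ orthogonally onto the span of \eqref{basis}. Its coefficients are continuous in $u$ and agree with those in \eqref{exp} up to $o(\ell^3)$.

Fix $\varsigma$, and set $\mu_2(q_j)=s_j$ and $\mu_3(q_j)=\varsigma_j\tau_j$. When $u_0$, $\mu_0(q_j)$ or $\mu_1(q_j)$ is at an end of its interval, the coefficient of $1$, $G_j$ or $\partial_1G_j$, respectively, has the same sign as that variable. By the Poincar\'e-Miranda theorem, there is $u^\varsigma\in K^\varsigma$ at which these $2m+1$ coefficients vanish. Let $u^\dagger=u^{(1,\dots,1)}$. Since $\mathcal I_{\gamma_j}$ is even in $\mu_3$, \eqref{exp} gives
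\[
\|S(u^\varsigma)-S(u^\dagger)\|=o(\ell^3)\qquad\text{for all }\varsigma.
\]

On each face of $K^\varsigma$, one coefficient of $S(u)-S(u^\dagger)$ has modulus at least $c\ell^3$, with $c>0$ independent of $\ell$. For the faces of $u_0$, $\mu_0$, $\mu_1$ and $\mu_2$ this is immediate from \eqref{exp}. For the faces of $\mu_3$ it follows from Lemma \ref{lem:fold}. Hence, for small $\ell$, the minimum of $J$ over $K^\varsigma$ is attained in the interior.

The charges in different sets $K^\varsigma$ are separated by a positive distance that depends only on the $\tau_j^-$. By \eqref{inst}, the minimizers are at distance at least $1$ from each other if $L$ was chosen large enough. Finally, adding a large constant to all instants, including $u^\dagger$, makes them positive.
\end{proof}

\end{document}
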